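\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\setlist[enumerate]{label=(\roman*),topsep=3pt,itemsep=1pt}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lemma}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Remark}[Thm]{Remark}
\newtheorem{Example}[Thm]{Example}
\newtheorem{Assumptions}[Thm]{Assumptions}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\sC}{\mathscr{C}}
\newcommand{\sN}{\mathscr{N}}
\newcommand{\fF}{\mathfrak{F}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}

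\title{Portfolios That Are Optimal at Every Horizon:\\
A Nonlinear Widder Theorem for Bounded Risk Aversion in Non-Lattice L\'evy Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the strategies that remain optimal for arbitrarily long horizons in an exponential L\'evy model with closed convex portfolio constraints. Utility comes from terminal wealth and may depend on the horizon, but relative risk aversion is confined to a compact interval in $(0,\infty)$. Under closedness, finiteness and non-lattice conditions on the power utility problems, the normalized solutions of the Bellman equation that exist for all future times correspond one-to-one to the probability measures on that interval. This extends Widder's representation of forward utilities to models where no linearization is available. Point masses give the constant portfolios of power investors. A general measure gives the long-horizon limit of Nash bargaining among these investors.
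\end{abstract}

\section{Introduction}

When returns are i.i.d., an investor with power utility holds a constant portfolio, whatever the horizon. This goes back to Mossin~\cite{Mossin}, Samuelson~\cite{Samuelson} and Merton~\cite{Merton}, and Nutz~\cite{Nutz} proved it for general exponential L\'evy models with convex constraints. We ask for the converse: \emph{which strategies are optimal, for some utility function, at arbitrarily long horizons?}

The question leads to the solutions of the Bellman equation that exist for all future times, known as \emph{forward utilities}. In the unconstrained Black--Scholes model, convex duality turns that equation into the heat equation. By Widder's theorem~\cite{Widder}, the solutions are then mixtures of power solutions on the dual side (Musiela and Zariphopoulou~\cite{MZ}, Berrier et al.~\cite{BRT}). With jumps or convex constraints, the dual equation is in general nonlinear as well. Mixtures are no longer solutions, and to our knowledge no classification was available.

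We show that the parametrization by \emph{measures} survives the loss of linearity. Fix a compact interval $J\subset(-\infty,1)$ of exponents and consider utility functions with relative risk aversion in $1-J$. We assume that the constraints are closed, that the conditions of~\cite{Nutz} hold for a positive exponent to the right of $J$, and that the logarithm of each power-optimal wealth is non-lattice. Every normalized forward utility then has an \emph{exit law}, a probability measure on $J$, and every probability measure on $J$ is the exit law of exactly one of them. We construct the inverse map from a bargaining problem between power investors. As a consequence, we obtain all long-horizon limits of optimal strategies for this class of utilities. No Brownian component is needed, and the constraints may bind.

The proof is probabilistic and uses no regularity theory. There are two main steps. The first is to produce the exit law. A translate of a solution, in time and in logarithmic wealth, is again a solution. Hence the shape of the utility function, seen from the optimal wealth, is a bounded supermartingale under a suitable measure. We show that its limit is a power function with a random exponent.

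The second step is to show that the law of this exponent determines the solution. An entropy estimate confines the logarithmic wealth to a window of width $\sqrt t$ around a straight line. Two optimal processes with the same limiting exponent therefore return to a common window infinitely often, and there they can be compared by a local limit theorem.

Section~\ref{se:prelim} sets up the model and Section~\ref{se:main} states the results. Section~\ref{se:chain} introduces the Markov chain of optimal wealth, and Section~\ref{se:exit} constructs its exit law. The proofs are completed in Section~\ref{se:proof}. Earlier work is discussed in Section~\ref{se:lit}.

\section{Preliminaries}\label{se:prelim}

For $p<1$ and $x>0$ let $\psi_p(x)=(x^p-1)/p$, with $\psi_0=\log$. For a random variable $X\geq0$, the certainty equivalent is $\|X\|_p=E[X^p]^{1/p}$, with $\|X\|_0=\exp E[\log X]$. We fix an interval $J=[p_0,p_1]\subset(-\infty,1)$. The set $\cP(J)$ of probability measures on $J$ carries the weak topology.

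\subsection{The Optimization Problem}

The returns of $d$ risky assets are given by a L\'evy process $(R_t)_{t\geq0}$ in its augmented natural filtration. Its triplet with respect to a cut-off function $\chi$ is $(b^R,c^R,F^R)$. The interest rate is zero. The constraints are given by a closed convex set $\sC\subseteq\R^d$ with $0\in\sC$.

A \emph{wealth process} is a strictly positive stochastic exponential $\cE(\int\pi\,dR)$, where the portfolio $\pi$ is predictable, $R$-integrable and $\sC$-valued. The values at time $t$ of all wealth processes form a convex set $\cX_t$ containing the constant~$1$. The value function for a utility function $U$ is
\[
 \cS_tU(x):=\sup_{X\in\cX_t}E[U(xX)].
\]

Let $\cU_J$ be the set of differentiable $U:(0,\infty)\to\R$ such that $U'>0$, $x^{1-p_0}U'(x)$ is nondecreasing and $x^{1-p_1}U'(x)$ is nonincreasing. For smooth $U$, this says that $-xU''(x)/U'(x)\in 1-J$. It also says that $U$ is a convex function of $\psi_{p_0}$ and a concave function of $\psi_{p_1}$, that is,
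\begin{equation}\label{eq:class}
 \psi_{p_0}(r)\leq\frac{U(rx)-U(x)}{xU'(x)}\leq\psi_{p_1}(r),\qquad r,x>0.
\end{equation}
Within $\cU_J$, pointwise convergence implies locally uniform convergence of the functions and of their derivatives. The subset $\cU^1_J$ where $U(1)=0$ and $U'(1)=1$ is compact and metrizable.

\subsection{Power Utility}\label{se:power}

Following~\cite{Nutz}, let $\sC^0=\{y:F^R[y^\top x<-1]=0\}$ and $\sN=\{y:y^\top R\equiv0\}$, and define on $\sC^0$
\[
 \fg_p(y)=y^\top b^R+\tfrac{p-1}{2}y^\top c^Ry
 +\int\big\{\psi_p(1+y^\top x)-y^\top\chi(x)\big\}\,F^R(dx).
\]
Suppose that the projection of $\sC\cap\sC^0$ onto $\sN^\perp$ is closed and that the problem is finite for some exponent $\bar p\in(0,1)$. Then for every $p\leq\bar p$, the function $\fg_p$ has a maximizer $\pi_p$ on $\sC\cap\sC^0$. This constant portfolio is optimal for $\psi_p$, and the optimal portfolio is unique modulo $\sN$. See \cite[Theorem~3.2, Remarks~3.3, 3.4]{Nutz} for $p\neq0$ and \cite{Kardaras} for $p=0$. We write
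\[
 W^{(p)}:=\cE(\pi_p^\top R),\qquad g(p):=\fg_p(\pi_p),\qquad\Lambda(p):=p\,g(p),
\]
so that $\|W^{(p)}_t\|_p=e^{g(p)t}$.

\subsection{Forward Utilities}

A \emph{forward utility} is a family $u=(u_t)_{t\geq0}$ in $\cU_J$ such that
\[
 u_s=\cS_{t-s}u_t,\qquad 0\leq s\leq t<\infty.
\]
This is the Bellman equation in integrated form. It is well posed backward in time, so the requirement that $u$ exist for all $t$ is a strong restriction. Let $\fF_J$ be the set of forward utilities with $u_0\in\cU^1_J$, equipped with pointwise convergence. The basic examples are
\[
 \Psi^p_t(x):=\psi_p\big(xe^{-g(p)t}\big),\qquad p\in J.
\]

\section{Main Result}\label{se:main}

The following conditions are in force from now on.

\begin{Assumptions}\label{as}\hspace{1em}
\begin{enumerate}
\item $\sC\cap\sC^0$ has a closed projection onto $\sN^\perp$.
\item There is $\bar p\in(0,1)$ with $\bar p>p_1$ and $\sup_{X\in\cX_t}E[X^{\bar p}]<\infty$ for all $t$.
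\item For no $p\in J$ is the law of $\log W^{(p)}_1$ carried by a set $a+b\Z$.
\end{enumerate}
\end{Assumptions}

Lemma~\ref{le:Lambda} will show that $\Lambda'$ exists on $J$ and is continuous and strictly increasing.

\begin{Thm}\label{th:main}
Under Assumptions~\ref{as}, the following hold.
\begin{enumerate}
\item For $u\in\fF_J$ there is a unique wealth process $X$ such that $X_t$ maximizes $E[u_t(\cdot)]$ over $\cX_t$ for every $t$. There is a unique $m\in\cP(J)$, the exit law of $u$, such that for all bounded continuous $f$,
\begin{equation}\label{eq:exit}
 \lim_{n\to\infty}E\Big[X_nu_n'(X_n)\,f\big(\tfrac1n\log X_n\big)\Big]=\int_Jf(\Lambda'(p))\,m(dp).
\end{equation}
\item The map $u\mapsto m$ is a homeomorphism from $\fF_J$ onto $\cP(J)$.
\item Given $m\in\cP(J)$, let $u^m$ and $X^m$ be the corresponding forward utility and wealth process. For each $N\in\N$, the functional
\begin{equation}\label{eq:nash}
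 X\mapsto\int_J\log\|X\|_p\,m(dp)
\end{equation}
has a maximizer $\bar X_N\in\cX_N$. It is the optimal wealth for the utility function $U_N\in\cU_J$ given by
\[
 U_N'(x)=\int_J\frac{x^{p-1}}{E[\bar X_N^p]}\,m(dp),\qquad E[U_N(\bar X_N)]=0.
\]
For every $t$, we have $\cS_{N-t}U_N\to u^m_t$ as $N\to\infty$, and the optimal wealth at time $t$ converges to $X^m_t$ in probability.
\end{enumerate}
\end{Thm}

In \eqref{eq:exit}, $u_n'(X_n)$ is the investor's state price density. Thus $m(dp)$ is the share of the initial capital that is spent on scenarios where wealth grows at rate $\Lambda'(p)$. Maximizing \eqref{eq:nash} is the Nash bargaining problem of power investors who share one fund and have bargaining weights $m$. For a point mass at $p$ we recover $\Psi^p$ and $W^{(p)}$.

We can now answer the question from the introduction.

\begin{Cor}\label{co:strategies}
Under Assumptions~\ref{as}, the following hold.
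\begin{enumerate}
\item Let $T_k\to\infty$ and $U_k\in\cU_J$. Along a subsequence, the optimal wealth processes for $(U_k,T_k)$ and unit capital converge to some $X^m$, in probability at each time. Every $X^m$ is such a limit.
\item A wealth process is optimal for some sequence $(U_k,T_k)$ as in (i) if and only if it equals $X^m$ for some $m\in\cP(J)$.
\item A constant portfolio has this property if and only if it equals $\pi_p$ modulo $\sN$ for some $p\in J$.
\end{enumerate}
\end{Cor}

\begin{Remark}\label{rk:as}
(a) Conditions (i) and (ii) are those of~\cite{Nutz} for the exponent $\bar p$. Given (i) and the absence of unbounded increasing profits, (ii) follows from $\int_{|x|>1}|x|^{\bar p}F^R(dx)<\infty$; see \cite[Proposition~3.6]{Nutz}.

(b) Suppose that $c^R$ is positive definite, or that $F^R$ is nonzero and absolutely continuous. Then (iii) holds unless it is optimal not to invest at all.

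(c) Condition (iii) cannot be dropped. If it fails at an interior point $p$ of $J$, then $\log W^{(p)}_t\in at+b\Z$ for all $t$, with suitable $a$ and $b>0$. Let $\varphi$ be $b$-periodic and close to $1$ in $C^1$, with $\varphi(0)=1$. By Lemma~\ref{le:basic}(i) below,
\[
 u_t'(x)=x^{p-1}e^{-\Lambda(p)t}\varphi(\log x-at)
\]
defines an element of $\fF_J$ with optimal portfolio $\pi_p$. It has the same exit law as $\Psi^p$.

(d) We do not classify forward utilities whose relative risk aversion approaches $0$ or $\infty$. We also do not claim that $X^m$ determines $m$; this is false when several power investors hold the same portfolio.
\end{Remark}

Power solutions can be mixed linearly in two ways, by adding the functions or by adding their conjugates $U^*(y)=\sup_{x>0}\{U(x)-xy\}$. The true solution lies between the two mixtures.

\begin{Prop}\label{pr:bounds}
For $m\in\cP(J)$, $t\geq0$ and $x>0$,
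\begin{equation}\label{eq:bounds}
 \int\Psi^p_t(x)\,m(dp)\leq u^m_t(x)\leq\inf_{y>0}\Big\{xy+\int(\Psi^p_t)^*(y)\,m(dp)\Big\}.
\end{equation}
The lower bound is a forward utility only if $W^{(p)}$ is the same for $m$-almost all $p$. The upper bound is a forward utility only if the dual optimizer $Y^{(p)}_t:=(W^{(p)}_t)^{p-1}e^{-\Lambda(p)t}$ is the same for $m$-almost all $p$.
\end{Prop}

\begin{Example}
Let $R_t=\mu t+\sigma B_t$ with $\mu,\sigma>0$ and a Brownian motion $B$. For $\sC=\R$, all $Y^{(p)}$ agree. The upper bound in \eqref{eq:bounds} is then the classical formula obtained from Widder's theorem, and $X^m=\int W^{(p)}m(dp)$.

Now forbid borrowing and short sales, so that $\sC=[0,1]$. The constraint binds for $p>p_c:=1-\mu/\sigma^2$. If $m$ charges both $\{p<p_c\}$ and $\{p>p_c\}$, neither bound solves the Bellman equation. Thus the nonlinear theory is needed already in this model.
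\end{Example}

\section{The Optimal Wealth as a Markov Chain}\label{se:chain}

Fix a compact interval $J'\subset(-\infty,\bar p)$ with $J$ in its interior. The letters $c,C$ denote positive constants that depend only on the model, $J$ and $J'$, and may change from line to line. Assumption~\ref{as}(iii) is not used before Lemma~\ref{le:Lambda}, so everything up to that point also applies with $J'$ in place of $J$.

\subsection{Finite Horizons}

The first lemma collects facts of a standard kind. Let $\bar\cX_t$ be the closure of $\cX_t$ in probability.

\begin{Lemma}\label{le:basic}
Let $U\in\cU_J$ and $s,t,x>0$.
\begin{enumerate}
\item There is a unique optimal $X\in\cX_t$, and $\cS_tU\in\cU_J$. The variable $Y=U'(xX)/(\cS_tU)'(x)$ satisfies
\begin{equation}\label{eq:foc}
 E[XY]=1,\qquad E[X'Y]\leq1\quad\text{for all }X'\in\cX_t.
\end{equation}
Conversely, a strictly positive $X\in\bar\cX_t$ is the optimizer if \eqref{eq:foc} holds with $Y$ a constant multiple of $U'(xX)$.
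\item If $U_k\to U$ in $\cU_J$, then $\cS_tU_k\to\cS_tU$, the optimal pairs $(X_k,Y_k)$ converge to $(X,Y)$ in probability, and $X_kY_k\to XY$ in $L^1$.
\item We have $\cS_{s+t}U=\cS_s\cS_tU$. The optimal wealth process for the horizon $s+t$ is optimal for $\cS_tU$ up to time $s$, and conditionally optimal for $U$ afterwards.
\end{enumerate}
\end{Lemma}

\begin{proof}
By scaling we may take $x=1$.

(i) By \eqref{eq:class} and Assumption~\ref{as}(ii), the family $\{U(X)^+:X\in\bar\cX_t\}$ is uniformly integrable. Koml\'os' lemma and Fatou's lemma give a maximizer $X$ in $\bar\cX_t$, which is unique by strict concavity. From \eqref{eq:class} we get $rU'(r)\leq C_U(1+|U(r)|)$, so $y:=E[XU'(X)]$ is finite. Monotone convergence of the difference quotients in the direction $X'-X$ yields $E[X'U'(X)]\leq y$. The choice $X'=1$ shows $X>0$. Put $Y=U'(X)/y$ and $Q=XY\cdot P$.

To see that $X\in\cX_t$ we use \cite[Theorem~4.12]{KK}: under closed convex constraints, if the terminal wealths are bounded in probability, then a num\'eraire portfolio exists. That theorem is stated for positive prices and for constraints containing the null-investments. Both can be arranged without changing the wealth processes, by \cite[Section~4]{Nutz} and by passing to the closed set $(\sC\cap\sC^0)+\sN$. Applied under $Q$, the theorem gives $X^*\in\cX_t$ with $E^Q[X'/X^*]\leq1$ on $\cX_t$, hence on $\bar\cX_t$. Thus $E^Q[X/X^*+X^*/X]\leq2$, which forces $X=X^*$.

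For $r>0$ and $X'\in\cX_t$, \eqref{eq:class} and Jensen's inequality give
\begin{align*}
 E[U(rX)-U(X)]&\geq y\psi_{p_0}(r),\\
 E[U(rX')-U(X)]&\leq yE^Q[\psi_{p_1}(rX'/X)]\leq y\psi_{p_1}(r).
\end{align*}
Hence $(\cS_tU)'(1)=y$ and $\cS_tU$ satisfies \eqref{eq:class}. The converse statement follows from concavity.

(ii) For fixed $\eps>0$, we have $E[U_k(X')]\to E[U(X')]$ uniformly over all $X'\in\cX_t$ with $X'\geq\eps$, by uniform integrability. Moreover,
\[
 E[U_k((1-\eps)X'+\eps)]\geq(1-\eps)E[U_k(X')]+\eps U_k(1),
\]
and the same holds for $U$. So the value functions converge, and with them their derivatives. If $\eps_k\to0$ slowly, $(1-\eps_k)X_k+\eps_k$ is a maximizing sequence for $U$. It is bounded in probability, so by strict concavity it converges to $X$. Then $Y_k\to Y$, and Scheff\'e's lemma gives the last claim.

(iii) Given the path up to time $s$, the continuation of a strategy is a strategy for the independent L\'evy process $R_{s+\cdot}-R_s$. This yields $\cS_{s+t}U\leq\cS_s\cS_tU$. For the reverse inequality, round the wealth at time $s$ down to a fine geometric grid and continue optimally from the grid point. The last claim follows because an optimal process must give equality in both stages.
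\end{proof}

Take $t=1$. By scaling, Lemma~\ref{le:basic}(ii) and the compactness of $\cU^1_J$,
\begin{equation}\label{eq:apriori}
 c\,U'\leq(\cS_1U)'\leq C\,U',\qquad 0\leq\cS_1U(x)-U(x)\leq CxU'(x).
\end{equation}
In particular $XY\leq CX^{p_1}$ on $\{X\geq1\}$. Together with $E[Y]\leq1$ and Assumption~\ref{as}(ii), this gives
\begin{equation}\label{eq:moments}
 E\big[XYe^{c|\log X|}\big]\leq C.
\end{equation}

\subsection{The Chain and a Comparison Inequality}

A \emph{solution} is a sequence $(u_n)$ in $\cU_J$ with $u_n=\cS_1u_{n+1}$, indexed by an interval of integers. By Lemma~\ref{le:basic}(iii), forward utilities correspond one-to-one to solutions indexed by $n\geq0$. By \eqref{eq:apriori} and Lemma~\ref{le:basic}(ii), $\fF_J$ is compact and metrizable.

We use logarithmic coordinates $z=(n,\xi)\in\Z\times\R$ and write
\[
 u(z):=u_n(e^\xi),\qquad\Phi(z):=\log\big(e^\xi u_n'(e^\xi)\big).
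\]
The difference quotients of $\Phi$ in $\xi$ lie in $J$, and $\Phi$ is Lipschitz by \eqref{eq:apriori}. The solution recentered at $z$ is
\[
 \tau_zu:=e^{-\Phi(z)}\big(u(z+\cdot)-u(z)\big).
\]
It is again a solution, and $\tau_h\tau_z=\tau_{z+h}$.

We realize the increments of $R$ over the unit intervals as the coordinates of a countable product of Skorokhod spaces. Let $\cG_k$ be generated by the first $k$ coordinates, without completion. Given a starting point $z=(n,\xi)$, let $(X_k,Y_k)$ be the optimal pair for the utility function $u_{n+k}$, the horizon $k$ and the capital $e^\xi$. By Lemma~\ref{le:basic}(iii), these pairs are products of one-period optimal pairs. The latter are continuous in probability as functions of the capital, so we can take jointly measurable versions. Set
\[
 Z_k:=z+(k,\log X_k),\qquad\text{so that}\qquad X_kY_k=e^{\Phi(Z_k)-\Phi(z)}.
\]
Let $Q_z$ be the probability measure with density $X_kY_k$ on each $\cG_k$, and $E_z$ its expectation. Under $Q_z$, the process $Z$ is a Markov chain, and the conditional law of the future given $\cG_k$ is $Q_{Z_k}$. By \eqref{eq:moments}, its steps have uniformly bounded exponential moments.

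For the power solution $\Psi^p$, the function $\Phi$ is the linear form
\[
 \ell_p(n,\xi):=p\xi-\Lambda(p)n.
\]
In this case we write $P^p$ for $Q_z$. Under $P^p$, the process $S_k:=\log W^{(p)}_k$ is a random walk. We denote its mean step by $v(p)$.

\begin{Lemma}\label{le:comparison}
Let $u,\tilde u$ be solutions with values in $\cU_{J'}$, let both chains start at $z$, and put $D:=\tilde\Phi-\Phi$. Then $A_k:=\tilde X_k/X_k$ and $B_k:=\tilde Y_k/Y_k$ are positive $Q_z$-supermartingales, and $A_kB_k=d\tilde Q_z/dQ_z$ on $\cG_k$. Moreover,
\begin{equation}\label{eq:AB}
 e^{D(Z_k)-D(z)}=A_k^{\gamma_k}B_k,
\end{equation}
where $1-\gamma_k\in J'$ is the difference quotient of $\tilde\Phi$ between $Z_k$ and $\tilde Z_k$ (arbitrary if these coincide). With $\alpha:=1/(2-\min J')$,
\begin{equation}\label{eq:comparison}
 E_z\big[e^{\alpha(D(Z_k)-D(z))}\big]\leq2,\qquad E_z[D(Z_k)]\leq D(z)+C.
\end{equation}
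\end{Lemma}

\begin{proof}
The supermartingale properties are \eqref{eq:foc}, applied in each period. Formula \eqref{eq:AB} follows from $\tilde\Phi(\tilde Z_k)-\tilde\Phi(Z_k)=(1-\gamma_k)\log A_k$. As $0<\alpha\gamma_k\leq1-\alpha$,
\[
 (A_k^{\gamma_k}B_k)^\alpha\leq(1+A_k)^{1-\alpha}B_k^\alpha\leq(1-\alpha)(1+A_k)+\alpha B_k.
\]
This gives the first inequality in \eqref{eq:comparison}, and Jensen's inequality gives the second.
\end{proof}

The constants in \eqref{eq:comparison} do not depend on $k$. This inequality will serve as a substitute for a comparison principle for marginal utilities.

\begin{Lemma}\label{le:Lambda}
On $J$ we have $\Lambda'=v$, and $v$ is increasing and bi-Lipschitz. There is $\eps_0>0$ with $J+[-\eps_0,\eps_0]\subseteq J'$ such that
\begin{equation}\label{eq:ell}
 \ell_{p'}(n,\eta)-\ell_p(n,\eta)\geq(p'-p)\big(\eta-nv(p)\big)-Cn(p'-p)^2
\end{equation}
whenever $p\in J$, $|p'-p|\leq\eps_0$, $n\geq0$ and $\eta\in\R$.
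\end{Lemma}

\begin{proof}
Let $\kappa_p(s)=\log E^p[e^{sS_1}]$ and $p'=p+s$. Suppose $p'\neq0$ and put $q'=p'/(p'-1)$. Optimality, \eqref{eq:foc} and the reverse H\"older inequality give
\[
 \|W^{(p)}_1\|_{p'}\leq e^{g(p')}\leq1/\|Y^{(p)}_1\|_{q'}.
\]
Computing the outer terms, we find that $\Lambda(p')-\Lambda(p)$ lies between
\[
 \kappa_p(s)\qquad\text{and}\qquad(1-p')\,\kappa_p\big(s/(1-p')\big).
\]
For $p'=0$, all three numbers equal $-\Lambda(p)$.

By \eqref{eq:moments}, $\kappa_p(s)=v(p)s+\frac12\sigma_p^2s^2+O(|s|^3)$ uniformly in $p\in J$. The variance $\sigma_p^2$ is continuous in $p$ by Lemma~\ref{le:basic}(ii) and \eqref{eq:moments}, and positive by Assumption~\ref{as}(iii). So for some $\eps_0>0$,
\[
 cs^2\leq\Lambda(p+s)-\Lambda(p)-v(p)s\leq Cs^2,\qquad p\in J,\ |s|\leq\eps_0.
\]
This proves $\Lambda'=v$ and \eqref{eq:ell}. For $p+s\in J$, we add the same inequality with $p$ and $p+s$ exchanged and obtain $2cs^2\leq(v(p+s)-v(p))s\leq2Cs^2$.
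\end{proof}

\section{The Exit Law}\label{se:exit}

\subsection{Convergence to a Power Function}

Let $u$ be a forward utility and $z$ a starting point.

\begin{Prop}\label{pr:limit}
There is a $J$-valued random variable $\bp$ such that, $Q_z$-a.s., $\tau_{Z_k}u\to\Psi^{\bp}$ pointwise on $\Z\times\R$ and $k^{-1}\log X_k\to v(\bp)$.
\end{Prop}

\begin{proof}
Fix $h\in\Z\times\R$. By \eqref{eq:class} and \eqref{eq:apriori}, $\tau_\zeta u(h)$ is bounded uniformly over all points $\zeta$ where it is defined. The one-period return that is optimal at $\zeta$ is also available at $\zeta+h$. Therefore
\begin{equation}\label{eq:supermart}
 E_\zeta[\tau_{Z_1}u(h)]=e^{-\Phi(\zeta)}E\big[u(Z_1+h)-u(Z_1)\big]\leq\tau_\zeta u(h).
\end{equation}
Thus $\tau_{Z_k}u(h)$, for large $k$, is a bounded supermartingale. It converges a.s., simultaneously for all rational $h$. By compactness and Lemma~\ref{le:basic}(ii), $\tau_{Z_k}u$ converges to a random solution $w$ indexed by $\Z$, with $w_0\in\cU^1_J$.

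Let $(X^w,Y^w)$ be the one-period optimal pair for $w_1$ and unit capital, and let $\lambda$ be the law of $\log X^w$ under $X^wY^w\cdot P$. By Lemma~\ref{le:basic}(ii), the conditional law of $\Delta_k:=\log(X_{k+1}/X_k)$ given $\cG_k$ converges to $\lambda$. We apply the conditional Borel--Cantelli lemma to all open intervals with rational endpoints. It shows that a.s.\ every $a\in\operatorname{supp}\lambda$ is a limit point of $(\Delta_k)$. Since $\tau_{Z_{k+1}}u=\tau_{(1,\Delta_k)}\tau_{Z_k}u$, the closed group
\[
 G:=\{h:\tau_hw=w\}
\]
contains $(1,a)$ for all $a\in\operatorname{supp}\lambda$.

For $h\in G$ we have $\Phi_w(h+\cdot)=\Phi_w(h)+\Phi_w$. The group $G_0=\{\eta:(0,\eta)\in G\}$ is trivial, cyclic or $\R$. In each case there is $p\in J$ with $\Phi_w(0,\eta)=p\eta$ on $G_0$. As $G_0$ contains all differences of points in $\operatorname{supp}\lambda$, the function $\Phi_w(1,a)-pa$ is constant on $\operatorname{supp}\lambda$. This means that $Y^w$ is a constant multiple of $(X^w)^{p-1}$, so $X^w=W^{(p)}_1$ by Lemma~\ref{le:basic}(i).

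Now Assumption~\ref{as}(iii) forces $G_0=\R$. Every $w_n$ is therefore an affine function of $\psi_p$. Together with $w_n=\cS_1w_{n+1}$ and $w_0\in\cU_J^1$, this gives $w=\Psi^p$.

Finally, $E_z[\Delta_k|\cG_k]\to v(\bp)$ by \eqref{eq:moments}. The last claim follows from the strong law for martingales with $L^2$-bounded increments.
\end{proof}

Let $m_z$ be the law of $\bp$ under $Q_z$. By the Markov property, $m_{Z_k}$ is the conditional law of $\bp$ given $\cG_k$. For $u\in\fF_J$, the measure $m=m_0$ at the origin $0=(0,0)$ satisfies \eqref{eq:exit}.

The proposition gives $\Phi(Z_k+h)-\Phi(Z_k)\to\ell_{\bp}(h)$. We apply \eqref{eq:comparison} with $\tilde u=u(\cdot+h)$ and use Fatou's lemma. Whenever $u$ is defined at $z$ and $z+h$, this yields
\begin{equation}\label{eq:harnack}
 \int e^{\alpha\ell_p(h)}\,m_z(dp)\leq2e^{\alpha(\Phi(z+h)-\Phi(z))}.
\end{equation}

\subsection{The Size of the Fluctuations}

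The next lemma is used both for uniqueness and for existence.

\begin{Lemma}\label{le:entropy}
Let $u$ be a solution that is defined for $n\geq1$ periods after $z$. Let $\bp$ be any $J$-valued random variable on an extension of the probability space of $Q_z$, and suppose that for some $a\geq0$,
\begin{equation}\label{eq:hyp}
 E_z\big[\Phi(Z_n)-\Phi(z)-\ell_{\bp}(Z_n-z)\big]\leq a.
\end{equation}
Then for every $p^*\in J$,
\[
 E_z|\log X_n-nv(\bp)|\leq C\sqrt n\,\Big(1+a+\log\big(1+\sqrt n\,E_z|\bp-p^*|\big)\Big).
\]
\end{Lemma}

\begin{proof}
Put $\Delta=\log X_n-nv(\bp)$ and $\delta=\eps_0/(2\sqrt n)$. For the integers $j$ with $p^*+j\delta\in J'$, define
\[
 M_j:=\ell_{p^*+j\delta}(Z_n-z)-\Phi(Z_n)+\Phi(z).
\]
By \eqref{eq:comparison} with a power solution as $\tilde u$, we have $E_z[e^{\alpha M_j}]\leq2$.

Choose a random index $I$ such that $p^*+I\delta-\bp$ lies in $[\delta,2\delta]$ if $\Delta\geq0$, and in $[-2\delta,-\delta]$ otherwise. Then
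\[
 E_z\big[e^{\alpha M_I}(1+|I|)^{-2}\big]\leq2\sum_{j\in\Z}(1+|j|)^{-2}\leq C.
\]
By Jensen's inequality, $\alpha E_z[M_I]\leq C+2\log(1+E_z|I|)$. On the other hand, \eqref{eq:ell} and \eqref{eq:hyp} give $E_z[M_I]\geq\delta E_z|\Delta|-C-a$. Since $|I|\leq2+|\bp-p^*|/\delta$, the claim follows.
\end{proof}

A direct application of the lemma gives fluctuations of order $\sqrt n\log n$. We remove the logarithm by estimating $\bp$ from the past.

\begin{Prop}\label{pr:diffusive}
For every forward utility, every $z$, and every $n$ that is a power of two, the variable $\bp$ of Proposition~\ref{pr:limit} satisfies
\[
 E_z|\log X_n-nv(\bp)|\leq C\sqrt n.
\]
\end{Prop}

\begin{proof}
Apply \eqref{eq:harnack} at the point $Z_n$ with $h=z-Z_n$. By Jensen's inequality,
\[
 E_z[\ell_{\bp}(z-Z_n)|\cG_n]\leq\Phi(z)-\Phi(Z_n)+C.
\]
So \eqref{eq:hyp} holds with $a=C$, for all $z$ and $n$.

Let $e_n=\log(X_{2n}/X_n)-nv(\bp)$ and $s_n=E_z|e_n|/\sqrt n$. Let $p^*\in J$ be such that $v(p^*)$ is closest to $n^{-1}\log(X_{2n}/X_n)$. Then $p^*$ is $\cG_{2n}$-measurable, and $|\bp-p^*|\leq C|e_n|/n$ by Lemma~\ref{le:Lambda}. We use Lemma~\ref{le:entropy} conditionally on $\cG_{2n}$, for the following $2n$ periods. Taking expectations and using Jensen's inequality, we get
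\[
 s_{2n}\leq C\big(1+\log(1+s_n)\big).
\]
As $s_1\leq C$, the sequence $(s_{2^j})$ is bounded by a constant. It remains to sum $E_z|e_{2^j}|\leq C2^{j/2}$ over $2^j<n$ and to add the first period.
\end{proof}

\section{Proof of Theorem~\ref{th:main}}\label{se:proof}

Part (i) follows from Lemma~\ref{le:basic}, Lemma~\ref{le:Lambda} and Proposition~\ref{pr:limit}. We show next that $u\mapsto m$ is injective, and then that it is onto.

\subsection{The Exit Law Determines the Solution}\label{se:unique}

Let $u,\tilde u$ be forward utilities. We keep the notation of Lemma~\ref{le:comparison}. Let $A,B$ be the $Q_z$-a.s.\ limits of $A_k,B_k$. Then $E_z[A]\leq1$ and $E_z[B]\leq1$, and $AB$ is the density of the absolutely continuous part of $\tilde Q_z$ with respect to $Q_z$.

\begin{Lemma}\label{le:Dlimit}
\begin{enumerate}
\item $Q_z$-a.s., $D(Z_k)$ has a limit $D_\infty\in[-\infty,\infty)$, and
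\begin{equation}\label{eq:Dlimit}
 e^{D_\infty-D(z)}=A^{1-\bp}B.
\end{equation}
Likewise, $D(\tilde Z_k)$ has a limit $\tilde D_\infty\in(-\infty,\infty]$, $\tilde Q_z$-a.s.
\item If both limits are a.s.\ finite, then $\tilde Q_z\sim Q_z$ with density $AB$, and $\tilde\bp=\bp$.
\item The measures $m_z$ of a given forward utility are all equivalent.
\end{enumerate}
\end{Lemma}

\begin{proof}
(i) On $\{AB=0\}$, the right side of \eqref{eq:AB} tends to zero. On $\{AB>0\}$, every $\tilde Q_z$-null set is $Q_z$-null, so the conclusions of Proposition~\ref{pr:limit} hold there for both chains. Since $\log\tilde X_k-\log X_k$ stays bounded, we get $v(\tilde\bp)=v(\bp)$ and hence $\tilde\bp=\bp$. Moreover, $\tilde\Phi(\tilde Z_k)-\tilde\Phi(Z_k)\to\bp\log A$. This gives \eqref{eq:Dlimit}. For $\tilde D_\infty$, exchange $u$ and $\tilde u$.

(ii) If $D_\infty$ is finite, then $AB>0$, so $Q_z\ll\tilde Q_z$ and $\tilde\bp=\bp$. By symmetry, $\tilde Q_z\ll Q_z$.

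(iii) Take $\tilde u=u(\cdot+z)$ and start both chains at the origin. By Proposition~\ref{pr:limit}, $D_\infty=\ell_{\bp}(z)$ and $\tilde D_\infty=\ell_{\tilde\bp}(z)$. Now (ii) gives $m_0\sim\tilde m_0=m_z$.
\end{proof}

The following proposition is the core of the argument. It says that the limit of $D$ depends only on the exponent, and not on the chain along which it is taken.

\begin{Prop}\label{pr:matching}
Let $z,z'$ have the same time coordinate, and suppose $m_z\sim\tilde m_{z'}$. Then there is a Borel function $f:J\to\R$ such that
\[
 D_\infty=f(\bp)\quad Q_z\text{-a.s.},\qquad\tilde D_\infty=f(\tilde\bp)\quad\tilde Q_{z'}\text{-a.s.}
\]
\end{Prop}

\begin{proof}
After a shift, the time coordinate is zero. On pairs of paths, consider the measure
\[
 \Pi:=\int Q_z(\,\cdot\,|\bp=p)\otimes\tilde Q_{z'}(\,\cdot\,|\tilde\bp=p)\;(m_z\wedge\tilde m_{z'})(dp).
\]
Its marginals are equivalent to, and bounded by, $Q_z$ and $\tilde Q_{z'}$. It suffices to prove $D_\infty=\tilde D_\infty$ $\Pi$-a.e. Indeed, the two variables are independent given $p$, so they are then a function of $p$. This function is finite because $D_\infty<\infty$ and $\tilde D_\infty>-\infty$.

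\emph{Step 1: good times.} Let $\xi_n$ be the second coordinate of $Z_n$, and put
\[
 H_n:=|\xi_n-nv(\bp)|/\sqrt n,\qquad H_n':=E_z[H_n|\cG_n].
\]
Define $\tilde H_n,\tilde H_n'$ in the same way. By Proposition~\ref{pr:diffusive} and Fatou's lemma,
\[
 \liminf_{n\to\infty}\,(H_n+H_n'+\tilde H_n+\tilde H_n')<\infty\qquad\Pi\text{-a.e.}
\]
By Lemma~\ref{le:Lambda}, we also have $\int|p'-\bp|\,m_{Z_n}(dp')\leq C(H_n+H_n')/\sqrt n$.

For a point $\zeta$, let $V(\zeta):=(D(\zeta),(\tau_\zeta u)_0)$. This lies in the compact space $[-\infty,\infty]\times\cU^1_J$, on which we fix a metric $\rho$. We know that $V(Z_n)\to(D_\infty,\psi_{\bp})$ a.s. By Hunt's lemma on dominated convergence of conditional expectations, $E_z[\rho(V(Z_{2n}),V(Z_n))|\cG_n]\to0$ a.s. The same holds for $\tilde V(\zeta):=(D(\zeta),(\tau_\zeta\tilde u)_0)$ along $\tilde Z$.

Fix a pair of paths outside the exceptional sets. Let $p$ be their common exponent, let $\phi,\tilde\phi$ be the two limits of $D$, and let $\zeta_n=(n,\xi_n)$ and $\tilde\zeta_n=(n,\tilde\xi_n)$ be their positions. These objects are now deterministic. There are $K<\infty$ and an infinite set of times $n$ along which
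\begin{gather}
 |\xi_n-nv(p)|\leq K\sqrt n,\qquad m_{\zeta_n}\big\{p':|p'-p|\leq K/\sqrt n\big\}\geq\tfrac12,\label{eq:good1}\\
 V(Z_n)\to(\phi,\psi_p)\quad\text{in }Q_{\zeta_n}\text{-probability},\label{eq:good2}
\end{gather}
and along which the same statements hold for the second path. In \eqref{eq:good2} and below, the chain is restarted at $\zeta_n$, so that $Z_n$ has time coordinate $2n$. All limits are taken along this set of times.

\emph{Step 2: passage to the random walk.} By \eqref{eq:harnack}, \eqref{eq:good1} and \eqref{eq:ell}, for large $n$ and all $\eta$,
\[
 \Phi(\zeta_n+(n,\eta))-\Phi(\zeta_n)-\ell_p(n,\eta)\geq-K\,\frac{|\eta-nv(p)|}{\sqrt n}-C(1+K^2).
\]
Take $\eta=S_n=\log W_n^{(p)}$. Under $P^p$, the right side is then bounded in probability.

Now apply Lemma~\ref{le:comparison} to the pair $(\Psi^p,u)$, starting at $\zeta_n$. The ratios $a_n:=X_n/W^{(p)}_n$ and $b_n:=Y_n/Y^{(p)}_n$ have $P^p$-expectation at most one. By \eqref{eq:AB}, the left side of the last display equals $\gamma_n\log a_n+\log b_n$, where $\gamma_n\in[c,C]$. Hence both $\log a_n$ and $\log b_n$ are bounded in $P^p$-probability, from below as well as from above.

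Since $a_nb_n=dQ_{\zeta_n}/dP^p$ on $\cG_n$, it follows that \eqref{eq:good2} also holds in $P^p$-probability. Moreover,
\[
 Z_n=(2n,\ \xi_n+S_n+\log a_n).
\]
The same conclusions hold for $\tilde u$, started at $\tilde\zeta_n$.

\emph{Step 3: the two chains come close.} The walk $S$ is non-lattice and has finite variance. By Stone's local limit theorem~\cite{Stone},
\[
 \sup_{s\in\R}\Big|\sqrt n\,P^p[s\leq S_n<s+1]-\varphi_p\Big(\frac{s-nv(p)}{\sqrt n}\Big)\Big|\to0,
\]
where $\varphi_p$ is the centered normal density with variance $\sigma_p^2$. As $|\xi_n-\tilde\xi_n|\leq2K\sqrt n$, there is $\beta>0$ such that for large $n$,
\begin{equation}\label{eq:overlap}
 \sum_{j\in\Z}P^p\big[\lfloor\xi_n+S_n\rfloor=j\big]\wedge P^p\big[\lfloor\tilde\xi_n+S_n\rfloor=j\big]\geq\beta.
\end{equation}
By Step~2, we can choose $L<\infty$ and $\delta_n\to0$ such that the event
\[
 \Gamma_n:=\big\{|\log a_n|\leq L,\ \rho\big(V(Z_n),(\phi,\psi_p)\big)\leq\delta_n\big\}
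\]
and its counterpart $\tilde\Gamma_n$ both have $P^p$-probability above $1-\beta/2$. By \eqref{eq:overlap}, there is a $j$ for which both $\Gamma_n\cap\{\lfloor\xi_n+S_n\rfloor=j\}$ and $\tilde\Gamma_n\cap\{\lfloor\tilde\xi_n+S_n\rfloor=j\}$ have positive probability.

Picking one outcome in each, we obtain points $y_n,\tilde y_n$ with time coordinate $2n$ such that
\[
 |y_n-\tilde y_n|\leq2L+1,\qquad V(y_n)\to(\phi,\psi_p),\qquad\tilde V(\tilde y_n)\to(\tilde\phi,\psi_p).
\]
The second components show that $\Phi(\tilde y_n)-\Phi(y_n)$ and $\tilde\Phi(\tilde y_n)-\tilde\Phi(y_n)$ both equal $\ell_p(\tilde y_n-y_n)+o(1)$. Hence $D(\tilde y_n)-D(y_n)\to0$, and the first components give $\phi=\tilde\phi$.
\end{proof}

\begin{proof}[Proof of injectivity]
Let $u,\tilde u\in\fF_J$ have the same exit law. By normalization, $D(0)=0$.

We first start both chains at the origin. By Proposition~\ref{pr:matching} and Lemma~\ref{le:Dlimit}, we have $\tilde Q_0=AB\cdot Q_0$, $\tilde\bp=\bp$ and $B=e^{f(\bp)}A^{\bp-1}$. Since the exit laws agree, $E_0[AB|\bp]=1$. Given $\bp$, the variable $B$ is a strictly decreasing function of $A$. Therefore
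\[
 1=E_0[AB|\bp]\leq E_0[A|\bp]\,E_0[B|\bp]\leq\tfrac14E_0[A+B|\bp]^2,
\]
and the first inequality is strict unless $A$ is conditionally constant. As $E_0[A+B]\leq2$, equality holds throughout, and so $A=B=1$. A positive supermartingale with initial value and limit equal to one is constant. Hence $\tilde Z_k=Z_k$ and $D(Z_k)=0$ for all $k$.

It remains to treat an arbitrary point $z=(n,\xi)$, which need not be reachable from the origin. By the Markov property at time $n$, there is a point $z^*$ with time coordinate $n$ such that $D$ vanishes a.s.\ along both chains started at $z^*$. By Lemma~\ref{le:Dlimit}(iii), the measures $m_z,\tilde m_z,m_{z^*},\tilde m_{z^*}$ are equivalent. Proposition~\ref{pr:matching}, applied to $(z,z^*)$ and to $(z^*,z)$, shows that $D_\infty=0$ and $\tilde D_\infty=0$ for the chains started at $z$.

For these chains, Lemma~\ref{le:Dlimit} gives $E_z[AB]=1$ and $\theta B=A^{\bp-1}$, where $\theta:=e^{D(z)}$. Thus $(A-1)(\theta B-1)\leq0$, with equality only if $A=\theta B=1$. But
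\[
 E_z[(A-1)(\theta B-1)]=(1-E_z[A])+\theta(1-E_z[B])\geq0.
\]
So $A=\theta B=1$, and $E_z[AB]=1$ yields $\theta=1$.

We have shown $u_n'=\tilde u_n'$ for all $n$. The constant $u_n-\tilde u_n$ does not depend on $n$, by the Bellman equation, and it vanishes for $n=0$.
\end{proof}

\subsection{Construction of the Solution}\label{se:exist}

Fix $m\in\cP(J)$ and $N\in\N$.

\emph{Step 1: the bargaining problem.} On $\bar\cX_N$, the functions $\log\|\cdot\|_p$, $p\in J$, are concave, uniformly bounded above, and upper semicontinuous under a.s.\ convergence. By Koml\'os' lemma, \eqref{eq:nash} has a maximizer $\bar X$ in $\bar\cX_N$. Comparison with $X=1$ shows that $\|\bar X\|_p>0$ for $m$-almost all $p$.

Let $X'\in\cX_N$. For $\eps\leq1/2$, the quotients
\[
 \eps^{-1}\big(\log\|\bar X+\eps(X'-\bar X)\|_p-\log\|\bar X\|_p\big)
\]
are at least $-2$, and they increase as $\eps\downarrow0$. By monotone convergence,
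\[
 \int\frac{E[\bar X^{p-1}X']}{E[\bar X^p]}\,m(dp)\leq1.
\]
In particular $\bar X>0$. The weights $1/E[\bar X^p]$ are then bounded and $m$-a.e.\ positive, so $U_N\in\cU_J$. The last display says that \eqref{eq:foc} holds for $\bar X$ and $Y=U_N'(\bar X)$. By Lemma~\ref{le:basic}(i), $\bar X$ belongs to $\cX_N$ and is optimal for $U_N$.

\emph{Step 2: an estimate uniform in $N$.} Consider the solution $u^{(N)}_n:=\cS_{N-n}U_N$, $0\leq n\leq N$, and its chain started at the origin. Note that $u^{(N)}_0\in\cU^1_J$. We extend the probability space by a variable $\bp$, with the joint law
\[
 m(dp)\,\frac{\bar X^p}{E[\bar X^p]}\,dP.
\]
The marginals are $m$ and $Q_0$. By the formula for $U_N'$, the conditional law $\nu$ of $\bp$ given $\cG_N$ satisfies
\[
 \int e^{p\eta}\,\nu(dp)=e^{\Phi(Z_N+(0,\eta))-\Phi(Z_N)},\qquad\eta\in\R.
\]
Let $2\leq n\leq N$. Divide $J$ into at most $Cn$ intervals of length at most $1/n$, and let $\varrho$ be the $\nu$-mass of the interval that contains $\bp$. Then $E_0[1/\varrho]\leq Cn$, and
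\begin{equation}\label{eq:terminal}
 \Phi(Z_N+(0,\eta))-\Phi(Z_N)\geq\bp\eta-|\eta|/n+\log\varrho,\qquad\eta\in\R.
\end{equation}

We use \eqref{eq:comparison} twice. First, apply it to the pair $(\Psi^p,u^{(N)})$ over the last $n$ periods. For every point $\zeta$ with time coordinate $N$ and every $h=(-n,\eta)$, it gives
\[
 (\Phi-\ell_p)(\zeta+h)\geq E^p\big[(\Phi-\ell_p)(\zeta+(0,\eta+S_n))\big]-C.
\]
Insert $\zeta=Z_N$ and $p=\bp$. By \eqref{eq:terminal} and $E^p|S_n|\leq Cn$,
\begin{equation}\label{eq:first}
 \Phi(Z_N+h)-\Phi(Z_N)\geq\ell_{\bp}(h)-|\eta|/n+\log\varrho-C.
\end{equation}
Second, take $h=-Z_n$. Conditionally on $\cG_n$, apply \eqref{eq:comparison} to the pair $(u^{(N)},u^{(N)}(\cdot+h))$ from time $n$ to time $N$. This gives
\begin{equation}\label{eq:second}
 E_0[\Phi(Z_N+h)-\Phi(Z_N)|\cG_n]\leq\Phi(0)-\Phi(Z_n)+C.
\end{equation}
We have $E_0|\log X_n|\leq Cn$ and $E_0[-\log\varrho]\leq\log(Cn)$. So \eqref{eq:first} and \eqref{eq:second} show that \eqref{eq:hyp} holds with $a=C\log n$. By Lemma~\ref{le:entropy}, every bounded $1$-Lipschitz function $f$ satisfies
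\begin{equation}\label{eq:uniform}
 \Big|E_0\big[f(\tfrac1n\log X_n)\big]-\int f(v(p))\,m(dp)\Big|\leq\frac{C\log n}{\sqrt n},\qquad2\leq n\leq N.
\end{equation}

\emph{Step 3: the limit.} By \eqref{eq:apriori} and Lemma~\ref{le:basic}(ii), every subsequence of $(u^{(N)})$ has a further subsequence converging to some $u\in\fF_J$. For fixed $n$, \eqref{eq:uniform} passes to this limit, again by Lemma~\ref{le:basic}(ii). Letting $n\to\infty$ shows that $u$ has exit law $m$. Hence $u\mapsto m$ is onto.

By Section~\ref{se:unique}, the limit $u$ is unique, so the whole sequence converges. The optimal wealth at time $t$ converges by Lemma~\ref{le:basic}(ii) and~(iii). This proves Theorem~\ref{th:main}(iii).

\subsection{The Remaining Assertions}

For a bounded Lipschitz function $f$, the expectation in \eqref{eq:exit} is continuous in $u$, by Lemma~\ref{le:basic}(ii). By Proposition~\ref{pr:diffusive}, it converges uniformly on $\fF_J$ along the powers of two. So $u\mapsto m$ is a continuous bijection between compact metric spaces. This completes the proof of Theorem~\ref{th:main}.

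\begin{proof}[Proof of Corollary~\ref{co:strategies}]
After an affine normalization, the families $(\cS_{T_k-t}U_k)_t$ have a subsequence converging to an element of $\fF_J$. This element is some $u^m$, and Lemma~\ref{le:basic} gives the convergence of the wealth. Together with Theorem~\ref{th:main}(iii), this proves (i). In (ii), necessity follows from (i). For sufficiency, take $U_k=u^m_{T_k}$.

For (iii), suppose that $X^m=\cE(\pi^\top R)$ with $\pi$ constant. The optimal one-period return at $Z_k$ is then a.s.\ equal to $\cE(\pi^\top R)_1$, for every $k$. By Proposition~\ref{pr:limit} and Lemma~\ref{le:basic}(ii), this return equals $W^{(p)}_1$ for some $p\in J$. Hence $\pi$ is optimal for $\psi_p$, and $\pi-\pi_p\in\sN$. The converse is contained in Section~\ref{se:power}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:bounds}]
Let $u=u^m$ and $h=(t,\log x)$. Inequality \eqref{eq:supermart} also holds for non-integer $t$. So does the bounded convergence of $\tau_{Z_k}u(h)$ to $\Psi^{\bp}_t(x)$, by Lemma~\ref{le:basic}(ii). This gives the lower bound.

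For the upper bound, take $\tilde u=u(\cdot+h)$ in Lemma~\ref{le:comparison}. For $y>0$,
\begin{align*}
 u_t(x)&=E\big[u_{t+k}(x\tilde X_k)-u_k(X_k)\big]\\
 &=E_0\big[(\tau_{Z_k}u)_t(xA_k)\big]\leq E_0\big[((\tau_{Z_k}u)_t)^*(y)\big]+xy.
\end{align*}
As $k\to\infty$, the conjugates converge boundedly to $(\Psi^{\bp}_t)^*(y)$.

Both bounds in \eqref{eq:bounds} have value $0$ and derivative $1$ at $t=0$, $x=1$. Suppose that the lower bound is a forward utility, with optimal wealth $X$. Then $\int E[\Psi^p_t(X_t)]\,m(dp)=0$. Each integrand is at most zero, with equality only if $X_t=W^{(p)}_t$.

Suppose that the upper bound is a forward utility, with optimal pair $(X_t,Y_t)$. Then $\int E[(\Psi^p_t)^*(Y_t)]\,m(dp)=-1$. Each integrand is at least $E[\Psi^p_t(W^{(p)}_t)-W^{(p)}_tY_t]\geq-1$, with equality only if $Y_t=Y^{(p)}_t$.
\end{proof}

\section{Related Literature}\label{se:lit}

The power solutions, which correspond to the point masses in our theorem, are those of Nutz~\cite{Nutz} and Kardaras~\cite{Kardaras}. Forward utilities were introduced by Musiela and Zariphopoulou, and a related notion by Henderson and Hobson~\cite{HH}. We consider only deterministic ones.

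The closest earlier classifications are \cite{MZ} and \cite{BRT}. They treat continuous prices without constraints, where the dual equation reduces to the heat equation, and they do not need bounded risk aversion. Nadtochiy and Tehranchi~\cite{NT} extend Widder's theorem to linear parabolic equations and apply it to complete markets and to homothetic criteria. Shkolnikov et al.~\cite{SSZ} approach the nonlinear equation of an incomplete diffusion model by asymptotic expansions. Choulli and Ma~\cite{CM} describe forward utilities of HARA type in semimartingale models. For a different nonlinear equation, that of Fisher and KPP, Hamel and Nadirashvili~\cite{HN} construct entire solutions indexed by measures.

Turnpike theorems give conditions on one utility function under which the long-horizon limit is a power portfolio; see Huberman and Ross~\cite{HR} and Guasoni et al.~\cite{GKRX}. Geng and Zariphopoulou~\cite{GZ} study such limits for forward utilities, starting from the Widder representation. Corollary~\ref{co:strategies} instead describes all limits that can occur within $\cU_J$.

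Several of our tools have earlier sources. The measure with density $XY$ and the preservation of bounds on risk aversion appear in Kramkov and S\^irbu~\cite{KS}. Ratios of two optimal wealth processes are studied under such a measure in~\cite{GKRX}. Proposition~\ref{pr:limit} is a nonlinear counterpart of the martingale and boundary arguments for harmonic functions of random walks; see Doob et al.~\cite{DSW}. The use of entropy to identify a boundary is familiar from Kaimanovich and Vershik~\cite{KV}. The criterion \eqref{eq:nash} is a weighted form of Nash's product~\cite{Nash}, and averages of certainty equivalents over a random risk aversion are also used by Desmettre and Steffensen~\cite{DS}.

\end{document}
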